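# Depth Separation for Consideration Circuits: A Short Proof via Jensen's Inequality

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consideration circuits model staged choice by composing multinomial logit (MNL) units. Xiao and Jia (2026) proved that solving a three-item compromise task with error $\epsilon$ takes taste norm $\Theta(\log(1/\epsilon)/\epsilon)$ at depth 2 and $\Theta(\log(1/\epsilon))$ at depth 3. We give a short, self-contained proof of this theorem at full strength. The depth-2 lower bound, for any width and any biases, comes from applying Jensen's inequality on two menus and multiplying. Both upper bounds use explicit scores governed by one parameter. A refinement gives the exact leading constant at depth 2. Separately, we derive the depth-3 and depth-4 universality theorems from one construction, and reduce the depth-4 size from quadratic to linear in the number of menus.

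## 1. Introduction

An MNL model scores the offered items and applies one softmax (Luce 1959, McFadden 1974). The consideration circuits of Xiao and Jia (2026) add further MNL units, which choose among the distributions proposed by earlier units. Their main theorem measures the value of one extra stage: on a compromise task, passing from depth 2 to depth 3 saves a factor of order $1/\epsilon$ in the norm of the taste vectors.

Why is depth 2 expensive, however wide the circuit? Between two suitable menus, the sink must shift its routing log-odds by about $2\log(1/\epsilon)$. A source can contribute to that shift only in proportion to its own error, and the average error is at most $\epsilon$. Jensen's inequality makes this reasoning exact, with no need to sort sources into accurate and inaccurate ones.

The paper makes three contributions.

- **A short proof of the separation.** The original lower bound thresholds the sources into three groups, proves seven estimates on their routing masses, and compares group partition functions. We replace these steps with the two lines of display (5). Our upper bounds need no change of coordinates, exact margin formulas, or general hard-to-soft lemma. The whole proof is in Appendices A.1 and A.2.
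- **The exact depth-2 constant.** The same inequality is asymptotically tight, and it identifies the leading constant for every triangle of features.
- **Universality from one construction.** One lemma on routing and one on projections yield both universality theorems. For $m$ menus, depth 4 needs only $2m+4$ nodes, compared with the earlier $m^2+m+3$.

The first contribution does not depend on the other two.

### 1.1. Related Work

**Consideration circuits.** The model and the separation and universality theorems are due to Xiao and Jia (2026), whose proofs are the only earlier ones we know. We assume none of their lemmas, but we keep several of their ideas. For the separation, these are:

- comparing the full menu with the pair selected by the sink's scores;
- the formula for a source's logit change when an item is deleted;
- amplifying a small probability leak at depth 2;
- the five-node graph with its rankings;
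- the mixture argument for the logarithmic lower bound.

For universality, we keep their threshold module, their use of exponential sums, their bounded reference and pure baseline sources, and their treatment of large $\epsilon$.

**Change of measure.** Conditioning on success and applying Jensen's inequality to a likelihood ratio is a classical technique. It underlies the sequential testing bounds of Wald (1945) and the change-of-distribution lemma of Kaufmann et al. (2016). We apply it to the sink's routing weights on two menus.

## 2. Preliminaries

Items $1,\dots,N$ have features $x_1,\dots,x_N\in\mathbb R^d$, and a *menu* is a nonempty set of items. A *table* on a family $\mathcal F$ of menus specifies a target $c(S)\in S$ for each $S\in\mathcal F$. A model has *error at most $\epsilon$* if it chooses each target with probability at least $1-\epsilon$.

Norms are Euclidean. The symbol $C_X$ denotes a constant that depends only on the features and may change between occurrences.

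## 3. The Consideration Circuit

A *circuit* is a finite directed acyclic graph with a unique sink, a taste $w_v\in\mathbb R^d$ at each node, and a bias $b_{uv}\in\mathbb R$ on each edge. On a menu $S$, node $v$ produces a distribution $p_v^S$ with mean feature $\mu_v^S=\sum_{i\in S}p_v^S(i)x_i$.

At a *source*, meaning a node without inputs, $p_v^S(i)\propto\exp(w_v^\top x_i)$. Any other node mixes its inputs:
$$
p_v^S=\sum_{u\to v}q_v^S(u)\,p_u^S,
\qquad
q_v^S(u)\propto\exp\bigl(b_{uv}+w_v^\top\mu_u^S\bigr).
$$
We call $q_v^S(u)$ the *routing weight* of $u$, and the exponent its *logit*.

The output is the sink's distribution. The *depth* counts the nodes on a longest directed path. The *norm* of the circuit is $\max_v\|w_v\|$, so biases are free.

## 4. Structural Results

### 4.1. A Depth Separation

Fix non-collinear $x_1,x_2,x_3$, and abbreviate menus as $13$, $23$ and $123$. The *compromise task* is the table
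$$
13\mapsto1,\qquad 23\mapsto2,\qquad 123\mapsto3.
$$
Let $N_k^*(\epsilon)$ be the infimum of the norms of all circuits of depth at most $k$ with error at most $\epsilon$ on this task. Put
$$
K=\frac{1-\epsilon}{\epsilon},\qquad
\rho=\max\{\|x_1-x_3\|,\|x_2-x_3\|\}.
$$

**Theorem 1 (Depth separation; Xiao and Jia 2026).** *For $0<\epsilon<1/2$,*
$$
\frac{2K\log K}{3\rho}\le N_2^*(\epsilon)\le C_X\frac{\log(1/\epsilon)}{\epsilon},
\qquad
\frac{\log K}{\rho}\le N_3^*(\epsilon)\le C_X\log\frac1\epsilon .
$$
*Hence $N_2^*(\epsilon)=\Theta_X(\log(1/\epsilon)/\epsilon)$ and $N_3^*(\epsilon)=\Theta_X(\log(1/\epsilon))$ as $\epsilon\downarrow0$. The lower bounds allow any width and any biases. The depth-3 upper bound is attained by one five-node graph with all biases zero.*

The method also determines the leading constant at depth 2.

**Proposition 2 (Exact depth-2 constant).** *For $0<\epsilon<1/2$ we have $N_2^*(\epsilon)\ge(2/\rho)K\log K$. As $\epsilon\downarrow0$,*
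$$
N_2^*(\epsilon)\sim\frac2\rho\cdot\frac{\log(1/\epsilon)}{\epsilon}.
$$

### 4.2. Universality

An instance, consisting of features and a menu family, is *admissible* if it meets two conditions:

- **(E)** In each menu, no item's feature is a convex combination of the other items' features.
- **(T)** No two distinct non-singleton menus have feature sets that are translates.

Xiao and Jia show that both conditions are necessary for approximating every table. The following statement contains their two sufficiency theorems.

**Theorem 3 (Universality at depths 3 and 4).** *On every admissible instance with $N$ items and $m$ menus, every table is attained with error at most $\epsilon$, for every $0<\epsilon<1$, by each of the following:*

*(a) a depth-3 graph with $2^{N+1}$ nodes that depends only on $N$, with norm at most $C_X\epsilon^{-\kappa}\log(1/\epsilon)$, where $\kappa$ depends only on the features;*

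*(b) a depth-4 graph with $2m+4$ nodes that depends only on $m$, with norm at most $C_X\log(1/\epsilon)$. This order is optimal if some menu is not a singleton.*

For $m\ge2$ we have $2m+4<m^2+m+3$, and for $m=1$ a single source suffices by (E). Appendix A contains all proofs.

## 5. Conclusion

The depth separation reduces to one change-of-measure inequality and two small explicit circuits. The inequality is tight to leading order at depth 2. We have not determined the corresponding constant at depth 3.

## Appendix A. Proofs for Section 4

### A.1. Two Observations

**Scores.** A taste $w$ acts only through the item scores $t_i=w^\top x_i$, and adding a constant to all scores changes nothing. A source has item weights $e^{t_i}$. An interior node gives input $u$ the logit $b_{uv}+\sum_i p_u^S(i)t_i$. In the compromise task, $x_1-x_3$ and $x_2-x_3$ are linearly independent. Solving $w^\top(x_i-x_3)=t_i-t_3$ therefore realizes any score triple, up to a constant, with $\|w\|\le C_X\max_i|t_i|$.

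**Leads.** If one input's logit exceeds another's by $\lambda$, the second input has routing weight at most $e^{-\lambda}$. We say that the first *leads by* $\lambda$.

### A.2. Proof of Theorem 1

**The depth-2 lower bound.** A circuit of depth 2 consists of sources feeding the sink. A lone source takes this form when a sink is appended. Suppose the error is at most $\epsilon$, and let $w$ be the sink's taste. Set $t_i=w^\top(x_i-x_3)$ and $M=\rho\|w\|$, so that $|t_i|\le M$. The task is symmetric in items 1 and 2, so assume $t_1\le t_2$.

For a source $u$, let $\alpha_u$ and $\beta_u$ be its routing weights on $13$ and $123$. Let $a_u=p_u^{13}(1)$ and $f_u=p_u^{123}(3)$ be its success probabilities on those menus. Accuracy says
$$
\sum_u\alpha_u(1-a_u)\le\epsilon,\qquad
\sum_u\beta_u(1-f_u)\le\epsilon. \tag{1}
$$
Offering item 2 multiplies the source's other probabilities by $1-\ell_u$, where $\ell_u=p_u^{123}(2)$. Hence
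$$
f_u=(1-\ell_u)(1-a_u)\le1-a_u. \tag{2}
$$
For the same reason, its logit on $13$ minus its logit on $123$ is
$$
h_u=\ell_u(a_ut_1-t_2), \tag{3}
$$
in which the bias has cancelled. Since $-2M\le a_ut_1-t_2\le-(1-a_u)t_2$ and $\ell_u\le1-f_u$,
$$
-2M(1-f_u)\le h_u\le M(1-a_u). \tag{4}
$$

We have $\alpha_u=Z\beta_ue^{h_u}$ for some $Z>0$ independent of $u$. Let $\bar h_1$ and $\bar h_3$ be the averages of $h_u$ with weights proportional to $\alpha_ua_u$ and $\beta_uf_u$, respectively. By (1), (2) and Jensen's inequality,
$$
\begin{aligned}
\epsilon&\ge\sum_u\beta_ua_u=Z^{-1}\sum_u\alpha_ua_ue^{-h_u}\ge Z^{-1}(1-\epsilon)e^{-\bar h_1},\\
\epsilon&\ge\sum_u\alpha_uf_u=Z\sum_u\beta_uf_ue^{h_u}\ge Z(1-\epsilon)e^{\bar h_3}.
\end{aligned} \tag{5}
$$
Multiplying the two lines gives
$$
2\log K\le\bar h_1-\bar h_3. \tag{6}
$$
By (4) and (1),
$$
\bar h_1\le\frac{M\sum_u\alpha_u(1-a_u)}{\sum_u\alpha_ua_u}\le\frac MK,
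\qquad
-\bar h_3\le\frac{2M\sum_u\beta_u(1-f_u)}{\sum_u\beta_uf_u}\le\frac{2M}K.
$$
Therefore $\rho\|w\|=M\ge\frac23K\log K$.

**The depth-2 construction.** In both constructions, $n=8/\epsilon>16$ and all biases are zero. If a source's item weights are distinct integer powers of $n$, it picks the heaviest offered item with probability at least $(1+n^{-1}+n^{-2})^{-1}\ge1-1/n$.

Take sources $U$ and $V$ with item weights $(n^4,n^2,1)$ and $(1,n,n^2)$. Give the sink the scores $t=(2\log n,\ 6n\log n,\ 0)$.

On a pair $\{i,3\}$, source $U$ favors the target $i$ and leads by at least $(1-2/n)t_i\ge\log n$. On $123$, source $V$ favors the target, and
$$
p_V^{123}(2)-p_U^{123}(2)\ge\frac1{n+2}-\frac1{n^2}\ge\frac1{2n}.
$$
So $V$ leads by at least $t_2/(2n)-t_1=\log n$. On each menu the error is at most $2/n<\epsilon$, and the norm is at most $C_Xn\log n$.

**The depth-3 construction.** Use the following graph and rankings of Xiao and Jia. Each node gives scores $4\log n$, $2\log n$, $0$ to the items in its ranking order. A source's entry is its best offered item, and an interior node's entry is the best of its inputs' entries.

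| Node | Inputs | Ranking | $13$ | $23$ | $123$ |
|---|---|---|---|---|---|
| $U_1$ | none | $1\succ2\succ3$ | 1 | 2 | 1 |
| $U_2$ | none | $2\succ1\succ3$ | 1 | 2 | 2 |
| $U_3$ | none | $3\succ1\succ2$ | 3 | 3 | 3 |
| $H$ | $U_2,U_3$ | $1\succ3\succ2$ | 1 | 3 | 3 |
| sink | $U_1,H$ | $2\succ3\succ1$ | 1 | 2 | 3 |

Each source misses its entry with probability at most $1/n$. Suppose both inputs of a node miss theirs with probability at most $\eta\le1/8$. If their entries agree, the node misses with probability at most $\eta$. Otherwise, each logit is within $4\eta\log n\le\frac12\log n$ of the score of that input's entry. The better input then leads by at least $\log n$, and the node misses with probability at most $\eta+1/n$.

Thus $H$ misses with probability at most $2/n<1/8$, and the sink with probability at most $3/n<\epsilon$. The norm is at most $C_X\log n$.

**The lower bound at every depth.** On a fixed menu, the output is a mixture of source distributions. If it gives item $i$ probability at least $1-\epsilon$, then so does some source $u$. For any other offered item $j$,
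$$
\|w_u\|\,\|x_i-x_j\|\ge w_u^\top(x_i-x_j)=\log\frac{p_u^S(i)}{p_u^S(j)}\ge\log K. \tag{7}
$$
Taking $S=13$ gives $N_3^*(\epsilon)\ge\rho^{-1}\log K$. This completes the proof of Theorem 1. $\square$

### A.3. Proof of Proposition 2

**Lower bound.** We keep (6) and sharpen (4). Drop the index $u$, and put $\tau=\max\{0,-t_2\}\in[0,M]$. Then
$$
-(M-\tau)(1+a)\le at_1-t_2\le\tau(1-a).
$$
The right inequality follows from $t_1\le t_2$. The left one is immediate if $t_2\ge0$. If $t_2<0$, it follows from $at_1-t_2\ge-aM+\tau\ge-a(M-\tau)$.

By (2), $f\ell(1+a)\le\ell+(1-\ell)a=1-f$. So (3) gives
$$
ah\le\tau(1-a),\qquad -fh\le(M-\tau)(1-f).
$$
With (1), this yields $\bar h_1\le\tau/K$ and $-\bar h_3\le(M-\tau)/K$. Now (6) gives $M\ge2K\log K$.

**Upper bound.** By symmetry, assume $\|x_2-x_3\|=\rho$. The vector $z=(x_2-x_3)/\rho^2$ has norm $1/\rho$ and, up to a constant, scores $(\theta,1,0)$. Cauchy–Schwarz and non-collinearity give $|\theta|<1$. For small $\epsilon$, put
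$$
L=\log(1/\epsilon),\qquad
\delta=\epsilon(1-2/L),\qquad
\lambda=(2/\delta)\log(L/\epsilon).
$$
Give sources $U$ and $V$ the item weights $(1,\epsilon^2,\epsilon^4)$ and $(\epsilon^2,\delta,1-\delta)$. Give the sink taste $\lambda z$, with bias $\lambda(\delta/2-\theta)$ on $U$ and zero on $V$.

Up to $O(\epsilon^2)$, the quantity $z^\top(\mu_U^S-\mu_V^S)$ equals $\theta$, $1-\delta$ and $\theta-\delta$ on $13$, $23$ and $123$. Since $\lambda\epsilon^2\to0$, source $U$ leads on both pairs, and $V$ leads on the triple, by at least $\log(L/\epsilon)-o(1)$. For small $\epsilon$ the error is thus at most
$$
\delta+O(\epsilon^2)+(1+o(1))\epsilon/L\le\epsilon.
$$
The sources have norm at most $C_XL$, and the sink has norm $\lambda/\rho\sim2L/(\rho\epsilon)$. $\square$

### A.4. Lemmas for the Universality Theorem

Every circuit is correct on singleton menus, so we discard them and assume that some menu remains. Let $\Delta$ be the diameter of the feature set.

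We use one fact about finite exponential sums $\sum_jc_je^{r_js}$, obtained by keeping the fastest-growing terms:

$(\ast)$ A ratio of such sums with positive denominator is either identically zero or asymptotic to $Ce^{rs}$ as $s\to\infty$, for some $C\ne0$ and $r\in\mathbb R$.

For a unit vector $z$, let $\phi_S(s)=z^\top\mu_u^S$, where $u$ is a source with taste $-sz$.

**Lemma 4 (A separating direction).** *On an admissible instance, there is a unit vector $z$ such that the heights $z^\top x_i$ are distinct within each menu, and $\phi_A-\phi_S$ is nonconstant for all distinct $A,S\in\mathcal F$.*

*Proof.* Translate each menu so that its centroid is zero. By (E), no menu has repeated points. By (T), the centered sets are distinct. Choose $z$ off finitely many hyperplanes so that $x\mapsto z^\top x$ is injective on their union. Their images $Y_S\subset\mathbb R$ are then distinct, and
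$$
\phi_S(s)-\phi_S(0)=-\frac{d}{ds}\log\sum_{y\in Y_S}e^{-sy}.
$$
If $\phi_A-\phi_S$ were constant, the sums over $Y_A$ and $Y_S$ would be proportional. Comparing their terms in order of growth would give $Y_A=Y_S$. $\square$

Fix this $z$. Let $y_S$ be the lowest height in $S$, and let $\Gamma>0$ be the smallest height gap within any menu. For $s\ge0$,
$$
0\le\phi_S(s)-y_S\le N\Delta e^{-\Gamma s}. \tag{8}
$$

The next lemma isolates the threshold module that Xiao and Jia use at depth 3.

**Lemma 5 (Routing by menu).** *Let $\mathcal A\subseteq\mathcal F$. Given sources $R$ and $Q_A$ for $A\in\mathcal A$, put $g_A(S)=z^\top(\mu_{Q_A}^S-\mu_R^S)$. Suppose that $\gamma,\lambda>0$ satisfy $\Delta e^{-\lambda\gamma/2}\le\gamma/4$ and*
$$
g_A(A)\ge\gamma,\qquad |g_A(A)-g_A(S)|\ge\gamma
\qquad(A\in\mathcal A,\ S\in\mathcal F\setminus\{A\}). \tag{9}
$$
*Add nodes $H_A$ with inputs $Q_A,R$, and a node $D$ with inputs $R$ and all $H_A$. There are biases and tastes of norm $\lambda$ for these nodes such that $D$ reproduces $Q_A$ on each $A\in\mathcal A$, and $R$ on the other menus, within total variation distance $(m+1)e^{-\lambda\gamma/4}$.*

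*Proof.* Edges leaving $R$ have bias zero. Give $H_A$ taste $-\lambda z$, with bias $\lambda(g_A(A)+\gamma/2)$ on $Q_A$. On menu $S$, the logit of $Q_A$ minus that of $R$ is $\lambda(g_A(A)-g_A(S)+\gamma/2)$. By (9), the routing weight $\pi$ of $Q_A$ is within $e^{-\lambda\gamma/2}$ of the indicator $\mathbf 1\{g_A(S)\le g_A(A)\}$.

Give $D$ taste $\lambda z$, with bias $\lambda(\gamma/2-g_A(A))$ on $H_A$. The logit of $H_A$ minus that of $R$ is
$$
\lambda\bigl[\pi g_A(S)-g_A(A)+\gamma/2\bigr].
$$
With the indicator in place of $\pi$, the bracket equals $\gamma/2$ for $S=A$ and is at most $-\gamma/2$ otherwise. Restoring $\pi$ changes it by at most $\Delta e^{-\lambda\gamma/2}\le\gamma/4$.

So the intended input of $D$ leads each of its at most $m$ rivals by at least $\lambda\gamma/4$. On $S=A$, the node $H_A$ adds a further error $1-\pi\le e^{-\lambda\gamma/2}$. $\square$

### A.5. Proof of Theorem 3

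By (E), each menu $A$ has a unit vector $\xi_A$ whose unique maximizer in $A$ is $c(A)$. Give $Q_A$ the taste $T\xi_A$. Its error on $A$ decays exponentially as $T\to\infty$.

**Depth 3.** Take $\mathcal A=\mathcal F$, and give $R$ the taste $-\sigma Tz$ with $\sigma>\Delta/\Gamma$. Source $Q_A$ gives every offered item probability at least $e^{-\Delta T}/N$. By (8), for large $T$,
$$
g_A(A)\ge\Gamma e^{-\Delta T}/N-N\Delta e^{-\Gamma\sigma T}>0.
$$
For $S\ne A$, write $\psi=\phi_A-\phi_S$. Then
$$
g_A(A)-g_A(S)=z^\top(\mu_{Q_A}^A-\mu_{Q_A}^S)-\psi(\sigma T).
$$
This vanishes identically in $T$ for at most one $\sigma>0$. Indeed, two such values $\sigma<\sigma'$ would give $\psi(s)=\psi(s\sigma/\sigma')$ for all $s$. Iteration and continuity would force $\psi\equiv\psi(0)$, contrary to Lemma 4.

Choose $\sigma$ outside the finitely many exceptional values. By $(\ast)$, there is $k>0$ such that (9) holds with $\gamma=e^{-kT}$ for large $T$. Apply Lemma 5 with $\lambda=(2k+4)Te^{kT}$, and take $D$ as the sink. The error is exponentially small in $T$, and the norm is $O(Te^{kT})$.

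**Depth 4.** Let $\mathcal A$ consist of the menus whose target is not their lowest item. Give $R$ the taste $-sz$, with $s$ independent of $T$.

As $T\to\infty$, each distribution $p_{Q_A}^S$ converges. Hence $g_A(A)-g_A(S)$ tends to a constant minus $(\phi_A-\phi_S)(s)$. For $S\ne A$, this limit is nonzero for all large $s$, by Lemma 4 and $(\ast)$. Using (8), fix $s$ so large that all these limits are nonzero and $\phi_S(s)\le y_S+\Gamma/4$ on every menu. Then also $\lim_T g_A(A)\ge3\Gamma/4$ for $A\in\mathcal A$. So for large $T$, Lemma 5 applies with a constant $\gamma$ and with $\lambda=T$.

The resulting node $D$ has exponentially small error on $\mathcal A$. A source $P$ with taste $-Tz$ has exponentially small error on the remaining menus. Moreover,
$$
z^\top(\mu_D^S-\mu_P^S)\ge\Gamma-o(1)\quad(S\in\mathcal A),
\qquad
z^\top(\mu_D^S-\mu_P^S)\le\Gamma/4+o(1)\quad(S\notin\mathcal A).
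$$
Join $D$ and $P$ at a sink with taste $Tz$, with bias $T\Gamma/2$ on $P$ and zero on $D$. The correct input always leads by at least $(\Gamma/4-o(1))T$. The error is exponentially small, and the norm is $O(T)$. Optimality of the logarithmic order follows from (7).

**Fixed graphs and all accuracies.** Provide $2^N-1$ pairs $(Q,H)$ at depth 3, and $m$ pairs at depth 4. The graphs then have $2^{N+1}$ and $2m+4$ nodes. Give unused pairs zero tastes. By continuity, sufficiently negative biases on their edges into $D$ make their effect on the error at most $e^{-T}$.

Taking $T$ proportional to $\log(1/\epsilon)$ proves both bounds for all $\epsilon$ up to some $\epsilon_0>0$. For $\epsilon_0<\epsilon<1-1/N$, use the circuit for $\epsilon_0$ and enlarge $C_X$. For $\epsilon\ge1-1/N$, zero tastes give uniform choice, which suffices. Fixed features admit only finitely many families and tables, so $C_X$ and $\kappa$ can be chosen to depend on the features alone. $\square$
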